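# Anticipation and Power in Molecular Sensors: Dissipation Beyond the Nonpredictive Information Rate in Semi-Markov Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor's power consumption is bounded below by its nonpredictive information rate. We show that predictive information adds a further cost. Consider a finite-state, conditionally Markovian sensor driven without feedback by a stationary semi-Markov input whose dwell times have densities. Let $\Delta$ be the amount by which its temperature-normalized power, including housekeeping heat, exceeds the nonpredictive information rate. Let $J$ be its information about the input's future, given the present input. If the dwell times have nondecreasing hazard rates and means at most $\bar\tau$, then $\bar\tau\Delta\ge 2(e^{J}-1)$, whatever the sensor's size and rates. The constant $2$ cannot be raised to $2.82$, and the least $\bar\tau\Delta$ over this class is within constant factors of $e^{2J}-1$. Without the hazard condition, $\Delta\to0$ still forces $J\to0$ whenever the input has finite excess entropy. For Pareto dwell times, $J=O(\Delta)$ holds exactly when the tail exponent exceeds $2$. If the environment has hidden states, these conclusions can fail.

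---

*Introduction.* A molecular sensor spends free energy to stay correlated with its surroundings. Part of this correlation describes the present environment, and part tells the organism what to expect next. Still et al. [1] connected the expenditure to the correlation by proving that temperature-normalized power $\beta P$ is at least the nonpredictive information rate $\dot I_{\rm np}$. The same inequality underlies the theory of information flows and learning rates [2, 3]. It suggests that a sensor pays for the information that fails to predict.

Marzen and Crutchfield [4] derived expressions for both sides of this inequality when a conditionally Markovian channel is driven by a semi-Markov or unifilar hidden semi-Markov input. For semi-Markov input they also split the total predictable information $I_{\rm fut}$ into the instantaneous memory $I_{\rm mem}$ and a remainder, which concerns the time to the next switch. In their Hill-molecule example, $\dot I_{\rm np}$ was about a quarter of $\beta P$. They noted that no guarantee of tightness was known.

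Here we show that their remainder obstructs tightness. For a broad class of semi-Markov inputs, including the one in their example, their four metrics satisfy

$$
\beta P\ \ge\ \dot I_{\rm np}+\frac{2}{\bar\tau}\left(e^{\,I_{\rm fut}-I_{\rm mem}}-1\right), \tag{1}
$$

where $\bar\tau$ is the longest mean dwell time. No kinetic property of the sensor appears.

Several earlier results bear on the gap $\beta P-\dot I_{\rm np}$. Quenneville and Sivak [5] studied two-state sensors of Markov inputs and found saturation under quasi-static driving. Becker, Mugler, and ten Wolde [6] found, in specific biochemical models, that prediction is best in a dissipative regime. Closest in spirit are Refs. [7, 8], which show that linear Langevin sensors of maximal sensory capacity have learning efficiency at most $1/2$. Matsumoto, Sasa, and Dechant [9] bound the gap for general bipartite Langevin systems, using the subsystem's diffusivity and spatial Fisher information. Chen and Limmer [10] bound a network's lag error by its entropy production, using its log-Sobolev constant or memory time. These results either restrict the sensor's form or contain its kinetic constants. Ours hold uniformly over finite-state sensors.

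We find that (i) Eq. (1) holds whenever the hazard rates are nondecreasing, with a constant that is optimal to within a factor of $1.41$; (ii) a companion bound has the optimal growth at large information; (iii) a linear price persists for other regular dwell times with more than two finite moments, but fails for heavier Pareto tails; and (iv) hidden environmental states can remove the price altogether.

## Background

*Environment.* The input $X_t$ is a stationary semi-Markov process on a finite alphabet. Successive symbols differ and form an irreducible Markov chain. Symbol $x$ lasts for an independent time $\tau$ with density $\phi_x$, survival function $\Phi_x$, and finite mean $1/\mu_x$. We write $p(x)=\Pr(X_t=x)$ and $\bar\tau=\max_x1/\mu_x$.

Let $T_+$ be the time since the last switch and $T_-$ the time to the next. Given $X=x$, their joint density at $(t,r)$ is $\mu_x\phi_x(t+r)$, and each has density $\rho_x=\mu_x\Phi_x$.

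We call the input *aging* if every hazard rate $h_x=\phi_x/\Phi_x$ is nondecreasing where $\Phi_x>0$. Examples include exponential, uniform, and refractory-plus-exponential dwell times, and gamma and Weibull laws of shape at least one.

*Sensory channel.* The sensor state $Y_t$ takes finitely many values. Under input $x$ it jumps from $y$ to $z$ at rate $k_{yz}(x)$, so its law obeys $\dot p=M(x)p$. Each $M(x)$ is irreducible, and $k_{yz}(x)>0$ exactly when $k_{zy}(x)>0$. Detailed balance is not required. The sensor does not act on the input, and the pair is stationary. Logarithms are natural.

## Anticipation and Thermodynamics

*Predictive and dissipative metrics.* Following Ref. [4], set $I_{\rm mem}=I[Y;X]$, $I_{\rm fut}=I[Y;\overrightarrow X]$, and

$$
\dot I_{\rm np}=\lim_{s\downarrow0}\frac{I[Y_t;X_t]-I[Y_t;X_{t+s}]}{s}.
$$

Power is the steady heat flow given by local detailed balance:

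$$
\beta P=\sum_x\sum_{y\ne z}p(x,y)\,k_{yz}(x)\log\frac{k_{yz}(x)}{k_{zy}(x)}.
$$

When the rates derive from an energy function, this is the power of Ref. [4]. Otherwise it also counts the heat of the driven cycles.

We compare the *gap* and the *anticipation*,

$$
\Delta=\beta P-\dot I_{\rm np},\qquad J=I_{\rm fut}-I_{\rm mem}=I[Y;T_-\mid X].
$$

The last equality is from Ref. [4]. For a positive vector $q$, define the entropy production

$$
\Sigma_x(q)=\sum_{y\ne z}q_yk_{yz}(x)\log\frac{q_yk_{yz}(x)}{q_zk_{zy}(x)}.
$$

As for Markov input [2, 3], the gap is

$$
\Delta=\sum_xp(x)\,\Sigma_x(\bar p_x),\qquad \bar p_x=\Pr(Y=\cdot\mid X=x). \tag{2}
$$

Equation (2) shows the difficulty. The gap sees the sensor's law only after the age $T_+$ has been averaged out, while $J$ depends on how that law varies with age. By convexity, averaging lowers entropy production. Uncertainty relations for clocks concern the entropy production before averaging, so they do not by themselves bound $\Delta$.

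The theorems below are proved in the Supplementary Materials (SM).

*Aging environments.*

**Theorem 1.** *For every aging input and every sensor,*

$$
\bar\tau\,\Delta\ \ge\ \max\left\{2\,(e^{J}-1),\ \ \frac{e^{2J}-1}{50}\right\}. \tag{3}
$$

*The same holds with $J$ replaced by $I[Y;T_+\mid X]$, which is at least $J$.*

To prove the first bound, we remove the youngest ages from $\bar p_x$ continuously and follow the entropy production of what remains.

The example of Ref. [4] has $\phi_x(t)=\lambda_x^2te^{-\lambda_xt}$ with $\lambda_x\in\{4,5\}$. This input is aging with $\bar\tau=1/2$, so every sensor of it obeys $\beta P\ge\dot I_{\rm np}+4(I_{\rm fut}-I_{\rm mem})$. The version with $T_+$ has content even for Markov input, where $J=0$.

*How far the bound can be improved.* Let $\mathcal G(u)$ be the infimum of $\bar\tau\Delta$ over all aging inputs and sensors with $J\ge u$.

**Theorem 2.** *There is a universal constant $C$ such that, for all $u>0$,*

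$$
\frac{e^{2u}-1}{50}\ \le\ \mathcal G(u)\ \le\ C\,(e^{2u}-1).
$$

*Moreover,*

$$
2\le\liminf_{u\to0}\frac{\mathcal G(u)}u\le\limsup_{u\to0}\frac{\mathcal G(u)}u\le\frac1{2-\pi^2/6}<2.82 .
$$

The upper bounds use a nearly periodic binary input and sensors that obey detailed balance. A two-state sensor suffices at small $u$, and an array of independent Hill molecules suffices at large $u$. Allowing arbitrary networks, driven cycles, and other aging inputs therefore gains only a constant factor.

*Arbitrary dwell times.* Now fix any semi-Markov input as above, and let

$$
\omega(\delta)=\sup\{J:\ \Delta\le\delta\},
$$

where the supremum is over all sensors. Call a right-continuous density $\phi$ *regular* if, for some $h_*<\infty$, its total variation satisfies

$$
\int_{(r,\infty)}|d\phi|\le h_*\Phi(r)\qquad\text{for all }r\ge0. \tag{4}
$$

Every unimodal density with bounded hazard rate is regular. This includes the log-normal dwell times also considered in Ref. [4].

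**Theorem 3.**

*(a) If $I[T_+;T_-\mid X]<\infty$, that is, if the input has finite excess entropy, then $\omega(\delta)\to0$ as $\delta\to0$.*

*(b) Let $0<\gamma\le1$. If every $\phi_x$ is regular and has a finite moment of some order greater than $1+\gamma$, then $\omega(\delta)\le\Theta\,\delta^\gamma$. The constant $\Theta$ depends only on the input and $\gamma$.*

*(c) If some $\phi_x$ is not exponential, then $\omega(\delta)\ge c\,\delta$ for some $c>0$ and all small $\delta$.*

*(d) If $\Phi_x(t)=(1+t)^{-\alpha}$ for all $x$, with $\alpha>1$, then*

$$
\omega(\delta)=\delta^{\min\{\alpha-1,\,1\}+o(1)}\qquad(\delta\to0),
$$

*and $\omega(\delta)=O(\delta)$ if and only if $\alpha>2$.*

By part (a), sensors that close the gap for such an input must lose all information about the future beyond the present symbol. This holds even if their sizes and rates diverge. By parts (b) and (c), $\omega(\delta)$ is exactly of order $\delta$ near zero for regular non-Markov inputs with more than two finite moments.

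*Hidden states.* The semi-Markov assumption cannot be dropped. Consider the input that cycles through $A,B,A,C$ with exponential dwell times of mean one. It is a unifilar hidden semi-Markov process with four hidden states. Give a two-state sensor the rates

$$
(k_{01},k_{10})=(\lambda,\lambda),\quad(3\lambda',\lambda'),\quad(\lambda',3\lambda')
$$

under $A$, $B$, and $C$, respectively.

Equation (2) still holds (SM I). Its $A$ term vanishes, because $\bar p_A$ is uniform by symmetry. Under $B$ and $C$, the law $\bar p_x$ is within $O(1/\lambda')$ of equilibrium, so $\Delta=O(1/\lambda')$. During $A$, however, the sensor retains a record of the previous symbol, and that symbol determines the next. As $\lambda'\to\infty$ and $\lambda\to0$, the record is correct with probability $3/4$. Thus $\Delta\to0$ while

$$
\liminf\,(I_{\rm fut}-I_{\rm mem})\ge\tfrac12\left[\log2-H_2(\tfrac14)\right]>0,
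$$

where $H_2$ is binary entropy.

The bound returns if the hidden state $G$ is counted as part of the input. For the unifilar hidden semi-Markov inputs of Ref. [4], the pair $Z=(G,X)$ is semi-Markov. Replacing $X$ by $Z$ leaves $\beta P$ unchanged and cannot decrease $I_{\rm fut}$. If $Z$ is finite, irreducible, and aging, Theorem 1 gives

$$
\beta P\ge\dot I^{\,Z}_{\rm np}+\frac2{\bar\tau}\left(e^{\,I_{\rm fut}-I[Y;Z]}-1\right),
$$

where $\dot I^{\,Z}_{\rm np}$ and $\bar\tau$ are defined for $Z$.

## Conclusion

In an aging environment, each nat that a sensor holds about the time of the next switch costs at least $2k_BT$ per time $\bar\tau$, on top of the nonpredictive information rate. We determined the least such cost up to constant factors at every level of anticipation. We also showed that heavy tails can make the cost sublinear and that hidden states can remove it.

These statements concern the difference $\beta P-\dot I_{\rm np}$, not the ratio $\dot I_{\rm np}/\beta P$. We have not found the best constant in Eq. (1), which lies between $2$ and $2.82$, and we have not optimized the constant $50$ in Eq. (3).

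---

# Supplementary Materials

## I. Entropy production at fixed input

Fix a symbol $x$ and drop it from the notation. Products, ratios, and logarithms of vectors are entrywise. We write $\langle\cdot,\cdot\rangle$ for the dot product and $D$ for relative entropy.

Let $p_0$ be the sensor's law on entry to $x$, and put $p_t=e^{Mt}p_0$ for all $t\ge0$. This is the law of $Y$ given $X=x$ and $T_+=t$ [4]. By irreducibility, $p_0$ is positive and $p_t$ converges to a positive limit. Hence the entries of $p_t$, and of all its averages, are bounded away from zero. We use this only to justify limits.

Given $T_-=r$, the age has density $K_r(t)=\phi(t+r)/\Phi(r)$. Define

$$
\bar p=\int\rho(t)p_t\,dt,\qquad Q_r=\int K_r(t)p_t\,dt,
$$

$$
I_+=\int\rho(t)D(p_t\|\bar p)\,dt,\qquad I_-=\int\rho(r)D(Q_r\|\bar p)\,dr.
$$

Thus $I_\pm=I[Y;T_\pm\mid X=x]$, and $J$ is the average of $I_-$ over $x$. Since $Y$ and $T_-$ are independent given $(X,T_+)$, we have $I_-\le I_+$.

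*Derivation of Eq. (2).* Let $V=\int\phi(t)p_t\,dt$ be the sensor's law on exit from $x$. Integration by parts gives

$$
M\bar p=\mu(V-p_0). \tag{S1}
$$

Switches add probability to $(x,\cdot)$ at rate $p(x)\mu p_0$ and remove it at rate $p(x)\mu V$. So the derivative of $\Pr(X_{t+s}=x,Y_t=\cdot)$ at $s=0^+$ is $-p(x)M\bar p$. The same holds with hidden states, by summing over them. Differentiating the mutual information yields

$$
\dot I_{\rm np}=\sum_xp(x)\sum_{y\ne z}\bar p_x(y)k_{yz}(x)\log\frac{\bar p_x(z)}{\bar p_x(y)}.
$$

Subtracting this from $\beta P$ gives Eq. (2).

We need three estimates on $\Sigma$. The first is related to the identities between entropy production and temporal Fisher information in Ref. [11]. The second is a Donsker–Varadhan estimate [12]. The third is a form of the transient uncertainty relation [13]. We include their short proofs.

**Lemma 1.** *Let $q$ be a positive vector.*

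*(a) Entrywise, $\nabla\Sigma(q)\ge-2\,Mq/q$.*

*(b) If $q$ is a probability vector, then $D(q\|e^{M\theta}q)\le\theta\,\Sigma(q)/4$ for $\theta\ge0$.*

*(c) For $t>0$, we have $\|\dot p_t\|_1^2\le2t^{-2}\int_{t/2}^t\Sigma(p_r)\,dr$.*

*Proof.* For an edge $\{y,z\}$, write $a=q_yk_{yz}$ and $b=q_zk_{zy}$. The edge contributes $(a-b)\log(a/b)$ to $\Sigma(q)$. The standard bounds on the logarithmic mean give

$$
(a-b)\log\frac ab\ \ge\ 4(\sqrt a-\sqrt b)^2\ \ge\ \frac{2(a-b)^2}{a+b}. \tag{S2}
$$

(a) Since $\log(a/b)\ge1-b/a$,

$$
\frac{\partial\Sigma}{\partial q_y}=\sum_{z\ne y}k_{yz}\left(\log\frac ab+1-\frac ba\right)\ge2\sum_{z\ne y}k_{yz}\left(1-\frac ba\right)=-2\frac{(Mq)_y}{q_y}.
$$

(b) Put $v=e^{M\theta}q$. Then $\partial_\theta D(q\|v)=-\langle q,Mv/v\rangle$. The edge $\{y,z\}$ contributes

$$
a+b-q_yk_{zy}\frac{v_z}{v_y}-q_zk_{yz}\frac{v_y}{v_z}\ \le\ a+b-2\sqrt{ab}.
$$

Apply Eq. (S2) and integrate in $\theta$.

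(c) Let $|f|\le1$ and $f_r=e^{M^\top(t-r)}f$. Then $\langle f,\dot p_t\rangle=\langle f_r,Mp_r\rangle$ for $0\le r\le t$. Cauchy–Schwarz over edges and Eq. (S2) give

$$
\langle f,\dot p_t\rangle^2\le\tfrac12\Sigma(p_r)\,\Gamma_r,\qquad
\Gamma_r=\sum_{y\ne z}p_r(y)k_{yz}\big(f_r(z)-f_r(y)\big)^2.
$$

Since $\Gamma_r=\partial_r\langle f_r^2,p_r\rangle$, its integral over $[t/2,t]$ is at most one. Taking square roots, integrating, and using Cauchy–Schwarz again,

$$
\frac t2\,|\langle f,\dot p_t\rangle|\le\left(\frac12\int_{t/2}^t\Sigma(p_r)\,dr\right)^{1/2}.
$$

Maximize over $f$. ∎

## II. Aging environments

Set $S=\Sigma(\bar p)/\mu$. We prove

$$
S\ge2(e^{I_+}-1),\qquad 50\,S\ge e^{2I_+}-1. \tag{S3}
$$

Theorem 1 then follows from Eq. (2), the bounds $\mu_x\ge1/\bar\tau$ and $I_-\le I_+$, and Jensen's inequality over $x$.

### A. The first bound

Let $L=\sup\{t:\Phi(t)>0\}\le\infty$. On $[0,L)$, take $h$ right-continuous and define

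$$
W(t)=\int_t^L\rho,\qquad m=\frac W\rho,\qquad B_t=\int_t^L\rho(s)p_s\,ds,\qquad U_t=\frac{B_t}{W(t)}.
$$

Here $U_t$ is the sensor's law given $T_+>t$. It satisfies $U_0=\bar p$ and $\dot U_t=(U_t-p_t)/m(t)$. Because $h$ is nondecreasing, the mean residual dwell time

$$
m(t)=\int_0^\infty\frac{\Phi(t+s)}{\Phi(t)}\,ds
$$

is nonincreasing. Hence $m\le m(0)=1/\mu$.

We follow $\Sigma(B_t)=W(t)\Sigma(U_t)$, which starts at $\Sigma(\bar p)$ and tends to zero as $t\to L$. Every entry of $\dot B_t=-\rho p_t$ is negative, so Lemma 1(a) gives

$$
-\frac d{dt}\Sigma(B_t)\ \ge\ 2\langle MB_t,\dot B_t/B_t\rangle=2\langle MB_t,\dot U_t/U_t\rangle. \tag{S4}
$$

The equality holds because the entries of $MB_t$ sum to zero.

Next, integrate $MB_t=\int_t^L\rho\,\dot p_s\,ds$ by parts. Using $\rho'=-h\rho$ and $h(s)=h(t)+\int_{(t,s]}dh$, we find

$$
MB_t=\dot B_t+h(t)B_t+\int_{(t,L)}B_r\,dh(r). \tag{S5}
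$$

We have $\dot B_t=W\dot U_t-\rho U_t$, and multiples of $U_t$ are orthogonal to $\dot U_t/U_t$. Therefore

$$
\langle MB_t,\dot U_t/U_t\rangle=\frac{\rho(t)}{m(t)}\,\chi^2(p_t\|U_t)+\int_{(t,L)}W(r)\,\langle U_r,\partial_t\log U_t\rangle\,dh(r), \tag{S6}
$$

where $\chi^2(p\|U)=\sum_y(p_y-U_y)^2/U_y$.

We will integrate Eq. (S6) over $t$ and exchange the two integrals. Two facts justify this. First, summing the entries of Eq. (S5) gives $\int_{(t,L)}W\,dh\le\rho(t)$. Second, $\dot U_t$ is bounded, since

$$
U_t-p_t=\frac1{W(t)}\int_t^LW(s)\dot p_s\,ds,\qquad \int_t^LW=\int_t^Lm\rho\le m(t)W(t).
$$

After the exchange, the inner integral is

$$
\int_0^r\langle U_r,\partial_t\log U_t\rangle\,dt=D(U_r\|\bar p).
$$

Equations (S4) and (S6) now give

$$
\Sigma(\bar p)\ \ge\ 2\int_0^L\frac{\rho(t)}{m(t)}\,\chi^2(p_t\|U_t)\,dt+2\int_{(0,L)}W(r)\,D(U_r\|\bar p)\,dh(r). \tag{S7}
$$

The last term is nonnegative because $dh\ge0$.

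To relate the first term to $I_+$, we use the chain rule for hazard rates, the relative-entropy counterpart of the identity in Ref. [14]. Integration by parts gives

$$
I_+-\int\rho\,D(p_t\|U_t)\,dt=-\int\Big\langle\dot B_t,\log\frac{U_t}{U_0}\Big\rangle dt=\int\langle B_t,\dot U_t/U_t\rangle\,dt=0.
$$

Finally, $1/m\ge\mu$ and $1+\chi^2\ge e^D$. By Jensen's inequality,

$$
S\ge2\int\rho(t)\left(e^{D(p_t\|U_t)}-1\right)dt\ge2(e^{I_+}-1).
$$

### B. The second bound

Let $\xi(t)=\min\{\mu t,1\}$. We first show that $\Sigma(\bar p)$ controls the age-resolved entropy production once early ages are discounted by $\xi$. Define

$$
\ell_y=\sum_{z\ne y}k_{yz}\log\frac{\bar p_yk_{yz}}{\bar p_zk_{zy}}.
$$

Then

$$
\Sigma(p_t)=\langle p_t,\ell\rangle-\frac d{dt}D(p_t\|\bar p),\qquad\langle\bar p,\ell\rangle=\Sigma(\bar p).
$$

The inequality $\log v\ge1-1/v$ and Eq. (S1) give $\ell\ge-M\bar p/\bar p\ge-\mu V/\bar p$. The vector $q=\int\rho(1-\xi)p_t\,dt$ satisfies $0\le q\le\bar p$. Hence

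$$
\int\rho\xi\,\langle p_t,\ell\rangle\,dt=\Sigma(\bar p)-\langle q,\ell\rangle\le\Sigma(\bar p)+\mu.
$$

Also, $\xi(0)=0$ and $(\rho\xi)'\le\mu\rho$. Integrating the relative-entropy term by parts therefore yields

$$
\int\rho\xi\,\Sigma(p_t)\,dt\le\mu(S+1+I_+). \tag{S8}
$$

For $r\le t\le2r$ we have $\rho(t)\xi(t)^2/t^2\le\mu\rho(r)\xi(r)/r$. Lemma 1(c), Tonelli's theorem, and Eq. (S8) then give

$$
\int\rho\xi^2\|\dot p_t\|_1^2\,dt\le2\mu^2(S+1+I_+). \tag{S9}
$$

We convert this to an information bound by an envelope argument, as in Ref. [15]. Put $b_y=\sup_t\rho(t)\xi(t)p_t(y)$. The function being maximized starts at zero, so $b_y$ is at most the integral of the positive part of its derivative. Since $\rho'\le0$, Cauchy–Schwarz and Eq. (S9) give

$$
\|b\|_1\le\int\rho\xi'+\frac12\int\rho\xi\|\dot p_t\|_1\le\mu\left(1+\sqrt{\frac{S+1+I_+}2}\right).
$$

The average $\bar p$ minimizes $\int\rho\,D(p_t\|\cdot)$, and $p_t\le b/(\rho\xi)$. Thus

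$$
I_+\le\int\rho\,D\Big(p_t\,\Big\|\,\frac b{\|b\|_1}\Big)\le\log\|b\|_1-\int\rho\log\rho-\int\rho\log\xi.
$$

The density $\rho$ has mean $\int m\rho\le1/\mu$, so its entropy is at most $1-\log\mu$. Since $\rho\le\mu$, we also have $-\int\rho\log\xi\le1$. Consequently,

$$
e^{I_+}\le e^2\left(1+\sqrt{\frac{S+1+I_+}2}\right). \tag{S10}
$$

If $S\le196$, part A gives $e^{2I_+}-1\le S(1+S/4)\le50S$. If $S\ge196$, part A gives $I_+\le S/2$, so the bracket in Eq. (S10) is at most $0.94\sqrt S$. Then $e^{2I_+}\le0.94^2e^4S<50S$. This proves Eq. (S3) and Theorem 1. ∎

## III. Arbitrary dwell-time distributions

Lemma 1(b) says that a small gap makes $e^{M\theta}\bar p$ change slowly with $\theta$. We recover $Q_r$ from this curve by a linear filter that depends only on the environment.

We use the half-line Paley–Wiener–Gelfand theorem [16]. For $\gamma\ge0$, let $\mathcal W_\gamma$ be the convolution algebra of measures $c\,\delta_0+f(t)dt$ on $[0,\infty)$ with $\int(1+t)^\gamma|f|<\infty$. The theorem states that such a measure is invertible in $\mathcal W_\gamma$ if $c\ne0$ and its Laplace transform has no zero in $\operatorname{Re}z\ge0$.

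**Lemma 2.** *Suppose that $\phi$ has a finite moment of order $1+\gamma$, where $\gamma\ge0$. There is $\zeta\in\mathcal W_\gamma$, depending only on $\phi$, with the following property. Let $f$ be a probability density on $[0,\infty)$ of bounded variation. Put $\nu=\zeta*(f+df)$, where $df$ includes the jump at zero. Then $\nu$ has total signed mass one and, for every sensor,*

$$
\int f(t)p_t\,dt-\bar p=\int\big(e^{M\theta}\bar p-\bar p\big)\,\nu(d\theta). \tag{S11}
$$

*Proof.* We have $z\hat\rho(z)=\mu(1-\hat\phi(z))$. So the measure $\mu\delta_0-\mu\phi+\rho\in\mathcal W_\gamma$ has transform $(1+z)\hat\rho(z)$. This equals one at $z=0$. It is nonzero elsewhere in the closed right half-plane, because $|\hat\phi(z)|<1$ there.

Let $\zeta$ be the inverse of this measure. Then $\hat\nu\hat\rho=\hat f$, so $f=\nu*\rho$ and $\hat\nu(0)=1$. Equation (S11) follows from $\int\rho(t)p_{t+\theta}\,dt=e^{M\theta}\bar p$. ∎

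*Proof of Theorem 3(a).* Take any sequence of sensors with $\Delta\to0$. Then $\Sigma(\bar p)\to0$ for each symbol. Fix $r$ and a density $f$ as in Lemma 2, with $\gamma=0$. Lemma 1(b) and Pinsker's inequality give

$$
\|Q_r-\bar p\|_1\le\|K_r-f\|_{L^1}+\int\min\Big\{2,\sqrt{\theta\,\Sigma(\bar p)/2}\Big\}\,|\nu|(d\theta).
$$

The integral tends to zero by dominated convergence, and $f$ can be chosen arbitrarily close to $K_r$. So $\|Q_r-\bar p\|_1\to0$ for each $r$.

Let $R$ have density $\rho$ and be independent of $(T_+,Y)$. Put

$$
\Lambda=\frac{Q_R(Y)}{\bar p(Y)},\qquad\kappa=\frac{K_R(T_+)}{\rho(T_+)}.
$$

Then $I_-=\mathbb E[\Lambda\log\Lambda]$, and

$$
\mathbb E|\Lambda-1|=\int\rho(r)\|Q_r-\bar p\|_1\,dr\to0.
$$

Moreover, $\Lambda=\mathbb E[\kappa\mid Y,R]$. The law of $\kappa$ does not depend on the sensor, and $\mathbb E[\kappa\log\kappa]=I[T_+;T_-\mid X=x]<\infty$. By Jensen's inequality,

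$$
-1/e\le\Lambda\log\Lambda\le\mathbb E[\kappa\log\kappa\mid Y,R].
$$

Conditional expectations of variables with a fixed integrable law are uniformly integrable. Hence $I_-\to0$ for each symbol, and $J\to0$. ∎

*Proof of Theorem 3(b).* Define

$$
\eta(s)=\frac{s^2}{1+|s|},\qquad\Psi(v)=\sum_y\bar p_y\,\eta(v_y/\bar p_y).
$$

The function $\Psi$ is even and convex. It satisfies $\Psi(v)\le\|v\|_1$, and $\Psi(cv)\le c^2\Psi(v)$ for $c\ge1$. For a positive probability vector $q$,

$$
\Psi(q-\bar p)\le2D(\bar p\|q), \tag{S12}
$$

because $s-\log(1+s)\ge\eta(s)/2$ for $s>-1$. If also $q\le\Omega\bar p$ for a number $\Omega\ge1$, then

$$
D(q\|\bar p)\le4\log(e\Omega)\,\Psi(q-\bar p). \tag{S13}
$$

Indeed, $(1+s)\log(1+s)-s$ is at most $s^2\le2\eta(s)$ for $|s|\le1$. For $1<s\le\Omega-1$, it is at most $(1+s)\log\Omega\le4\eta(s)\log\Omega$.

Equation (S12) and Lemma 1(b) give

$$
\Psi(e^{M\theta}\bar p-\bar p)\le\min\{2,\theta\,\Sigma(\bar p)/2\}\le2\theta^\gamma\,\Sigma(\bar p)^\gamma. \tag{S14}
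$$

Apply Lemma 2 to $f=K_r$, and call the resulting measure $\nu_r$. Regularity implies $\phi\le h_*\Phi$, so $dK_r$ has total variation at most $2h_*$. Put $m_\gamma(r)=\int t^\gamma K_r(t)\,dt$. Equation (4) also gives

$$
\int t^\gamma\,|dK_r|(t)\le h_*\int_0^\infty\gamma s^{\gamma-1}\frac{\Phi(r+s)}{\Phi(r)}\,ds=h_*m_\gamma(r).
$$

Since $t^\gamma$ is subadditive and $\zeta\in\mathcal W_\gamma$, it follows that

$$
1\le\|\nu_r\|\le C_1,\qquad\int\theta^\gamma|\nu_r|(d\theta)\le C_1\big(1+m_\gamma(r)\big).
$$

Here $\|\nu_r\|$ is total variation, and $C_1$ depends only on $\phi$ and $\gamma$. Apply Jensen's inequality to Eq. (S11), with the probability measure $|\nu_r|/\|\nu_r\|$. By Eq. (S14),

$$
\Psi(Q_r-\bar p)\le\|\nu_r\|\int\Psi(e^{M\theta}\bar p-\bar p)\,|\nu_r|(d\theta)\le2C_1^2\big(1+m_\gamma(r)\big)\Sigma(\bar p)^\gamma.
$$

Next, $K_r(t)\le h_*\rho(t)/\rho(r)$, so $Q_r\le\Omega\bar p$ with $\Omega=h_*/\rho(r)\ge1$. Equation (S13) yields

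$$
I_-\le8C_1^2\,\Sigma(\bar p)^\gamma\ \mathbb E\left[(1+T_+^\gamma)\log\frac{eh_*}{\rho(T_-)}\right]. \tag{S15}
$$

It remains to show that this expectation is finite. For some $s>1+\gamma$, we have $\mathbb E[T_+^{s-1}]=\mu\,\mathbb E[\tau^s]/s<\infty$. So $T_+^\gamma$ has a moment of order greater than one. For small $\varepsilon>0$, Hölder's inequality gives

$$
\int\rho^{1-\varepsilon}\le\left(\int(1+t)^\gamma\rho\right)^{1-\varepsilon}\left(\int(1+t)^{-\gamma(1-\varepsilon)/\varepsilon}dt\right)^{\varepsilon}<\infty.
$$

Thus the logarithm in Eq. (S15) has moments of every order, and a second use of Hölder's inequality shows that the expectation is finite. Averaging Eq. (S15) over $x$ and using concavity of $\delta^\gamma$ completes the proof. ∎

## IV. Sensors that approach the bounds

### A. A two-state timer

Single out a symbol $A$. Under $A$, take $k_{01}=\lambda\epsilon$ and $k_{10}=\lambda(1-\epsilon)$, with $0<\epsilon\le1/2$. Under every other symbol, use the same form with parameters $\lambda'$ and $\epsilon'$. If state 1 has probability $q$, then

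$$
\Sigma_A=\lambda(q-\epsilon)\log\frac{q(1-\epsilon)}{\epsilon(1-q)},
$$

and similarly for the other symbols.

Let $\lambda'\to\infty$ and then $\epsilon'\to0$. For $x\ne A$ we have $|\bar p_x(1)-\epsilon'|\le\mu_x/\lambda'$. These symbols therefore contribute $O(1/\lambda')$ to $\Delta$ at fixed $\epsilon'$. In the limit they leave the sensor in state 0, so during $A$ we have $p_t(1)\to\epsilon(1-e^{-\lambda t})$.

With all quantities conditioned on $A$, define

$$
F(r)=\mathbb E[1-e^{-\lambda T_+}\mid T_-=r],\qquad\bar F=\int\rho F,\qquad\operatorname{Ent}F=\int\rho F\log\frac F{\bar F}.
$$

Then

$$
\Delta\to p(A)\,\epsilon\lambda(1-\bar F)\log\frac{1-\epsilon\bar F}{(1-\epsilon)\bar F},\qquad\liminf J\ge p(A)\,\epsilon\operatorname{Ent}F. \tag{S16}
$$

The second formula keeps only the contribution of state 1 under symbol $A$. Every omitted contribution is nonnegative by Jensen's inequality.

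*Proof of Theorem 3(c).* Choose $A$ with $\phi_A$ not exponential. The function $F$ is continuous. If it were constant for every $\lambda$, uniqueness of Laplace transforms would give $K_r=K_0$ whenever $\Phi(r)>0$. This would make $\phi_A$ memoryless. So $\operatorname{Ent}F>0$ for some $\lambda$.

Fix this $\lambda$. In Eq. (S16), the limit of $\Delta$ is at most a constant times $\epsilon$, and the bound on $J$ is a positive constant times $\epsilon$. Take $\epsilon$ to be a small multiple of $\delta$. ∎

*Proof of Theorem 3(d).* The Pareto density is regular with $h_*=\alpha$ and has all moments of order below $\alpha$. Part (b) gives the upper bounds. Together with part (c), this settles $\alpha>2$.

Let $1<\alpha\le2$, take $\epsilon=1/2$, and send $\lambda\to0$. Constants below depend only on the input. Given $T_-=r$, the age is distributed as $(1+r)\tau$. Since $\tau$ has finite mean,

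$$
F(r)\asymp\min\{\lambda(1+r),1\}.
$$

With $\rho(r)=(\alpha-1)(1+r)^{-\alpha}$, integration gives

$$
\bar F\asymp\lambda^{\alpha-1}\quad(\alpha<2),\qquad\bar F\asymp\lambda\log(1/\lambda)\quad(\alpha=2).
$$

Now $\operatorname{Ent}F=\bar F\,D(\tilde\rho\|\rho)$, where $\tilde\rho=\rho F/\bar F$. The event $\{1+r>\lambda^{-1/2}\}$ has $\rho$-probability $\lambda^{(\alpha-1)/2}$. The same integration shows that its $\tilde\rho$-probability stays bounded away from zero. By data processing,

$$
\operatorname{Ent}F\gtrsim\bar F\log(1/\lambda).
$$

Equation (S16) therefore supplies sensors with $\Delta\lesssim\lambda\log(1/\lambda)$ and $J\gtrsim\bar F\log(1/\lambda)$. Hence $\omega(\delta)\ge\delta^{\alpha-1+o(1)}$. Since $\bar F/\lambda\to\infty$, we also have $\omega(\delta)/\delta\to\infty$. ∎

### B. Proof of Theorem 2

The lower bounds follow from Theorem 1. For the upper bounds, let two symbols alternate, with gamma dwell times of mean one and shape $j\ge1$. These inputs are aging, with $\bar\tau=1$. As $j\to\infty$ they converge to a square wave, for which $T_+=1-T_-$ is uniform on $[0,1]$.

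Fix a sensor. The matrices $\int\phi(t)e^{M(x)t}dt$ converge to the positive matrices $e^{M(x)}$. Each entry law is the unique fixed probability vector of a product of these matrices, so the entry laws converge. Hence $\Delta$ converges to its square-wave value, and the law of $(X,Y,T_-)$ converges weakly. Mutual information is lower semicontinuous under weak convergence. It therefore suffices to exhibit square-wave sensors with $J>u$.

*Small $u$.* Use the two-state timer, for which $F(r)=1-e^{-\lambda(1-r)}$. Put

$$
z=1-\bar F=\frac{1-e^{-\lambda}}\lambda,\qquad\psi(v)=(1-v)\log(1-v)+v=\sum_{i\ge2}\frac{v^i}{i(i-1)}.
$$

Letting $\epsilon\to0$ in Eq. (S16) gives, for every $\lambda$,

$$
\limsup_{u\to0}\frac{\mathcal G(u)}u\le\frac{\lambda z\log[1/(1-z)]}{\operatorname{Ent}F}.
$$

As $\lambda\to\infty$, the numerator is asymptotic to $1/\lambda$. The denominator is

$$
\operatorname{Ent}F=\int_0^1\psi(e^{-\lambda t})\,dt-\psi(z)\sim\frac1\lambda\sum_{i\ge2}\frac1{i^2(i-1)}=\frac{2-\pi^2/6}\lambda.
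$$

This proves the stated bound on the upper limit.

*Large $u$.* Use $N$ independent Hill molecules. Each opens at rate $x^n$ and closes at rate one, where $n>0$ is fixed and $x$ alternates between two distinct positive concentrations. Under the square wave, $p_t$ is a product law. The function $\Sigma$ is convex and, for independent molecules, additive on product laws. Hence

$$
\Delta\le\frac12\sum_x\int_0^1\Sigma_x(p_t)\,dt=C_2N,
$$

with $C_2$ independent of $N$.

During symbol $x$, a molecule's open probability $o_x(t)$ relaxes exponentially toward $x^n/(1+x^n)$. It cannot start at this value. If it did, it would have to begin and end the other half-period there while relaxing toward a different value. So $|\dot o_x|\ge c_0>0$ on $[0,1]$.

The fraction of open molecules has mean $o_x(T_+)$ and conditional variance at most $1/(4N)$. Project it onto the range of $o_x$ and invert $o_x$. This estimates $T_+$ with mean squared error at most $1/(4Nc_0^2)$. Since $T_+$ is uniform and determines $T_-$, the Gaussian maximum-entropy bound gives

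$$
J\ge\frac12\log\frac{2Nc_0^2}{\pi e}.
$$

Taking $N$ of order $e^{2u}$ shows that $\mathcal G(u)\le C_3e^{2u}$ for all $u>0$. Together with the linear bound at small $u$, this gives $\mathcal G(u)\le C(e^{2u}-1)$. ∎
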